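# Interpolating Matrix Functions with a Varying Reading Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix function $\prod_i A_i(x_i)$ reads its variables in one fixed order. A *$k$-interval program* is a read-once algebraic branching program whose paths may use different orders, as long as the variables read so far always form at most $k$ intervals of $x_1,\dots,x_n$. For every fixed $k$, we give a randomized polynomial-time algorithm that makes substitution queries over a sufficiently large field and outputs an arithmetic circuit equal to an unknown $k$-interval program. With the same queries and hypotheses, and for inputs of a given length, the following classes are learnable in polynomial time.

1. Weighted context-free grammars whose parse trees have bounded Strahler number. No parse trees are shown to the learner.
2. Homogeneous noncommutative circuits of bounded non-skew depth.
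3. Weighted automata with a bounded number of tapes.

The algorithm comes from a general theorem. Over a large field of suitable characteristic, an explicit equation satisfied by the values of the target on grids of constant dimension yields a learning algorithm with polynomial overhead. We also give a version for interval programs over $\mathbb Z_q$ when the prime factors of $q$ are large.

**Keywords:** Interpolation; Matrix functions; Weighted grammars; Multitape automata; Noncommutative circuits.

## 1 Introduction

Bergadano and Varricchio [BV96] and Beimel et al. [BBBKV00] extended Angluin's algorithm for finite automata [A87] to automata with weights in a field. Bshouty, Tamon and Wilson [BTW98] extended it further, to matrix functions over commutative Artinian rings. They deduced that bounded degree polynomials over $\mathbb Z_q$ can be interpolated from substitution queries when $q$ has no small prime factor. The same method learns noncommutative algebraic branching programs [KS06, FS13].

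All of these algorithms need an order of the variables in which every cut has small rank. Weighted grammars and multitape automata need not have such an order, because different derivations pair up the input positions in different ways. Weighted grammars can be learned through tree automata when the queries come with parse trees [MW15]. Limaye, Malod and Srinivasan [LMS16] proved exponential lower bounds for noncommutative circuits of bounded non-skew depth, but we know of no published polynomial-time learning algorithm for that class.

Our target class is the class of *$k$-interval programs*. Each path of such a program reads every variable once, in an order of its own. The only restriction is that the set of variables already read is always a union of at most $k$ intervals. A matrix function is the case in which this set is always a prefix.

Our main result (Theorem 6.2) is that, over any sufficiently large field, $k$-interval programs with $m$ nodes, $n$ variables and individual degree $d$ can be interpolated in time $(mnd)^{c(k)}$. This is a worst-case result, with no assumption of nondegeneracy, positivity or unambiguity. We obtain the following further results.

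- Weighted grammars of bounded Strahler number, homogeneous noncommutative circuits of bounded non-skew depth, and weighted automata with a bounded number of tapes can be interpolated in polynomial time at any given input length (Theorem 7.1).
- For fixed $k$, interval programs over $\mathbb Z_q$ can be learned in time polynomial in $m,n,d$ and $\log q$, provided the sum of $1/p$ over the primes $p\mid q$ is polynomially small. Here the hypothesis is a randomized evaluation procedure (Theorem 8.1).

The proof has two parts. First we cut the variables into a constant number of blocks, give each block polynomially many assignments, and show that the resulting grid of values makes a certain determinant vanish. Then we turn an equation of this kind into a learning algorithm (Theorem 6.1). The second part does not refer to the target class.

The second part is related to learning from natural proofs [CIKK16], and it uses the hybrid argument and root lifting of Kabanets and Impagliazzo [KI04]. A direct recursion on blocks would take quasi-polynomial time. The new ingredient is a family of polynomially many restrictions of the target that is closed under the recursion. Guo et al. [GKSS19] share work in a similar spirit among partial derivatives. Kayal and Saha [KS19] and Garg, Kayal and Saha [GKS20] also derive learning algorithms from lower bounds, for nondegenerate targets.

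There are three limitations. The queries range over a large field and are not restricted to words. The hypothesis is a general circuit and not an interval program. The exponent $c(k)=2^{O(k^2\log(k+1))}$ grows quickly.

The paper is organized as follows. Section 2 defines the model, and Section 3 explains why the automata algorithms do not apply. Section 4 defines grids and tests. Section 5 constructs a test for interval programs, and Section 6 turns tests into algorithms. Sections 7 and 8 contain the applications.

## 2 The Learning Model

The target is a polynomial $f\in K[x_1,\dots,x_n]$ over a field $K$, of degree at most $d\ge1$ in each variable. We write $D=nd$. A *substitution query* returns the value of $f$ at a point of $K^n$ chosen by the learner.

The learner knows $n$, $d$, the numbering of the variables, and the parameters of the target class. It *interpolates* $f$ if, with probability at least $3/4$, it outputs a division-free arithmetic circuit that computes $f$ as a formal polynomial. No equivalence queries are used.

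Time counts queries, field operations and draws from a finite set $\Gamma\subseteq K$. If $K$ is smaller than a theorem requires, the theorem applies to an extension field, provided queries from that field are allowed.

## 3 A Review of Rank Based Learning

Let $f=\prod_iA_i(x_i)$, where the matrices have dimension at most $w$. Arrange the coefficients of $f$ in a matrix whose rows are monomials in $x_1,\dots,x_j$ and whose columns are monomials in the other variables. This matrix has rank at most $w$ [N91]. The algorithms of [BBBKV00] and [BTW98] find linear dependencies among the rows of the corresponding table of values, one level at a time.

Once the order varies, these ranks can be exponential. For even $\ell$, let
$$f=\sum_{j=0}^{\ell-1}z^j\prod_{i\in\mathbb Z_\ell}(x_i+y_{i+j}),$$
and list the variables as $z,x_0,\dots,x_{\ell-1},y_0,\dots,y_{\ell-1}$. The $j$th term is computed by reading $z,x_0,y_j,x_1,y_{j+1},\dots$. At every moment the variables read form at most three intervals, and $O(\ell^2)$ nodes suffice for all the terms.

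Now suppose $f$ is a matrix function of dimension $w$ in some order. Cut that order so that half of the $x_i$ lie on each side. Every $y_i$ is separated from $\ell/2$ of them. Hence for some $j$, at least $\ell/2$ of the pairs $(x_i,y_{i+j})$ are separated. The coefficient of $z^j$ is again a matrix function of dimension $w$, and its rank across the cut is at least $2^{\ell/2}$. So $w\ge2^{\ell/2}$ in every order.

## 4 Algebraic Definitions

An *$r$-partition* $\pi$ divides $[n]$ into nonempty consecutive intervals $B_1,\dots,B_r$, called *blocks*. Let $y=(y^1,\dots,y^N)$ consist of $N$ vectors of $n$ indeterminates each. We assume $r,N\ge2$.

**Definition 1** The *grid* $T_\pi(y)$ of $f$ has one entry for each cell $t\in[N]^r$, namely
$$f\big(y^{t_1}|_{B_1},\dots,y^{t_r}|_{B_r}\big).$$
Its *corner* is the cell $\mathbf 1=(1,\dots,1)$, whose entry is $f(y^1)$. An *$(r,N)$-test for $f$* is a nonzero polynomial $Q$ in $N^r$ variables such that $Q(T_\pi(y))$ is the zero polynomial for every $r$-partition $\pi$.

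We will use the following *symmetry*. Permuting the pieces $y^1|_{B_b},\dots,y^N|_{B_b}$ only renames indeterminates, and it permutes the $b$th coordinate of the cells. Doing this separately in each block, we can move any cell to the corner.

**Fact 4.1** ([S80]) *A nonzero polynomial of total degree at most $e$ over a field vanishes at a uniformly random point with coordinates in $\Gamma$ with probability at most $e/|\Gamma|$.*

**Fact 4.2** ([St73]) *From a division-free circuit of size $s$, one can construct a circuit of size $O(se^2)$ for its homogeneous components of degree at most $e\ge1$ in any chosen set of variables.*

## 5 Interval Programs and Their Grids

### 5.1 Interval Programs

**Definition 2** A *$k$-interval program* is a directed acyclic graph with a source and a sink, in which each node $v$ carries a set $S_v\subseteq[n]$ that is a union of at most $k$ intervals. The source carries $\emptyset$ and the sink carries $[n]$. Each edge $(u,v)$ is of one of two kinds.

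1. $S_v=S_u$, and the label is a constant.
2. $S_v=S_u\cup\{i\}$ with $i\notin S_u$, and the label is a polynomial in $x_i$ of degree at most $d$.

The program computes the sum, over all paths from source to sink, of the product of the labels. Its *size* is its number of nodes.

The learner is not told the graph or the sets $S_v$. Related interval restrictions appear in [AR16, RR19].

A *boundary* of a set is a pair of adjacent positions, exactly one of which is in the set. A union of $k$ intervals has at most $2k$ boundaries.

### 5.2 A Sequence of Signs

We will mark each block $+$ or $-$ so that every path, at some moment, has finished many more blocks of one sign than of the other. Chistikov and Vyalyi [CV20] proved a statement of this kind, with the same rate of growth, for re-pairing brackets. We need a version that tolerates a bounded imbalance, so we give a proof.

Fix $k$. Let $W_0$ be the empty word and let $h_0=0$. For $j\ge1$ define
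$$H_j=4k+4+(2k+1)(h_{j-1}+1),\qquad h_j=h_{j-1}+H_j,\qquad W_j=(W_{j-1}\,+)^{H_j}\,(-)^{H_j}.$$
A *copy* of $W_j$ is an occurrence produced by this recursion. The last $H_j$ minus signs of a copy form a *ramp of level $j$*. Ramps of different levels are disjoint.

Read the signs as $\pm1$. By induction, $W_j$ has sum zero and its prefix sums lie in $[0,h_j]$. Hence its suffix sums are at most zero.

Put $W=W_{2k+1}$ and $r=r(k)=|W|$. Since $H_j=(k+1)^{O(j)}$ and $|W_j|=H_j(|W_{j-1}|+2)$, we have $r=2^{O(k^2\log(k+1))}$. For $C\subseteq[r]$, let $w(C)$ be the sum of the signs of $W$ at the positions in $C$.

**Lemma 5.1** *Let $1\le j\le i$. A contiguous subword of $W_i$ with sum greater than $h_j+1$ contains a copy of $W_j$.*

**Proof** Let $F$ be a contiguous subword that contains no copy of $W_j$. We bound its sum by induction on $i$. If $i=j$, the sum is a difference of two prefix sums, so it is at most $h_j$.

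Let $i>j$. If $F$ lies inside a copy of $W_{i-1}$, we use induction. If it lies inside the final ramp, its sum is at most zero. Otherwise $F$ contains one of the $H_i$ plus signs displayed in the definition of $W_i$. It contains only one, since two would enclose a copy of $W_{i-1}$, and $W_{i-1}$ begins with a copy of $W_j$.

The part of $F$ before this sign is a suffix of $W_{i-1}$, so its sum is at most zero. The part after it is a run of minus signs or a prefix of $W_{i-1}$. In the latter case it is a prefix of $W_j$. The total is therefore at most $1+h_j$. ■

**Lemma 5.2** *Let $\emptyset=C_0\subset C_1\subset\dots\subset C_r=[r]$, where $|C_t|=t$ and each $C_t$ is a union of at most $k$ intervals. Then $|w(C_t)|\ge2k+2$ for some $t$.*

**Proof** Suppose not. The *lifetime* of a ramp is $[\alpha,\beta]$, where $\alpha$ and $\beta$ are the first and last times at which one of its positions enters the chain.

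Consider a ramp of level $j\ge2$ with lifetime $[\alpha,\beta]$. The set $E=C_\beta\setminus C_{\alpha-1}$ contains the ramp, is a union of at most $2k$ intervals, and satisfies $w(E)>-(4k+4)$. Removing the ramp from $E$ leaves at most $2k+1$ intervals, whose sums add up to more than
$$H_j-(4k+4)=(2k+1)(h_{j-1}+1).$$
One of these intervals has sum greater than $h_{j-1}+1$. By Lemma 5.1 it contains a ramp of level $j-1$. That ramp lies in $E$, so its lifetime is contained in $[\alpha,\beta]$.

Starting from the ramp of level $2k+1$, we obtain one ramp of each level, with nested lifetimes $[\alpha_j,\beta_j]$. Since $H_1\ge2$, we have $\alpha_j\le\alpha_1<\beta_1\le\beta_j$ for all $j$. Thus $C_{\alpha_1}$ contains some but not all of each of these $2k+1$ disjoint ramps. It therefore has at least $2k+1$ boundaries, a contradiction. ■

### 5.3 A Test for Interval Programs

Give block $B_b$ the $b$th sign of $W$. Arrange $T_\pi(y)$ as a square matrix $M_\pi(y)$ of order $N^{r/2}$. The coordinates of the plus blocks index the rows, and those of the minus blocks index the columns.

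That imbalance forces low rank is an idea of Raz [R09]. See [FLSY26] for its connection with chains of sets.

**Theorem 5.1** *If $f$ has a $k$-interval program of size $m$, then for every $r(k)$-partition $\pi$ and every $N$,*
$$\operatorname{rank}_{K(y)}M_\pi(y)\le mN^{r/2-1}.$$
*In particular, the determinant of this arrangement is an $(r(k),m+1)$-test for $f$.*

**Proof** For a node $v$, let $C_v=\{b:B_b\subseteq S_v\}$. This is a union of at most $k$ intervals of $[r]$. Call $v$ *heavy* if $|w(C_v)|\ge2k+2$.

Along a path from source to sink, $C_v$ grows from $\emptyset$ to $[r]$ by at most one element per edge. By Lemma 5.2, the path contains a heavy node. Grouping the paths by their first heavy node gives
$$f=\sum_{v\text{ heavy}}g_v\,g'_v,$$
where $g_v$ uses only variables in $S_v$ and $g'_v$ uses only variables outside $S_v$.

Fix a heavy $v$ and write $C=C_v$. Let $U$ be the set of blocks disjoint from $S_v$. Each remaining block contains a boundary of $S_v$, so there are $p\le2k$ remaining blocks.

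Split the matrix of $g_vg'_v$ into $N^p$ summands by fixing the coordinates of these $p$ blocks. Apart from zero rows and columns, each summand is the Kronecker product of a matrix indexed by the blocks in $C$ and a matrix indexed by the blocks in $U$. The smaller dimension of the first is $N^{(|C|-|w(C)|)/2}$. The smaller dimension of the second is at most $N^{|U|/2}$. So the matrix of $g_vg'_v$ has rank at most $N^e$, where
$$e=p+\frac{|C|-|w(C)|+|U|}{2}=\frac{r+p-|w(C)|}{2}\le\frac r2-1.$$
Summing over the heavy nodes proves the bound. ■

The next corollary shows that the classes for large $k$ do not reduce to the class for any fixed $k$.

**Corollary 5.1** *Let $r=r(k)$ and $n=r\ell$. Some polynomial has an $r$-interval program of size $O(n)$, while all its $k$-interval programs have size at least $2^{\ell}$.*

**Proof** Take blocks of length $\ell$ and match the plus blocks with the minus blocks. Let $f$ be the product of $x_i+x_{i'}$ over corresponding positions $i,i'$ of matched blocks. Reading matched blocks in parallel gives the $r$-interval program.

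Take $N=2^\ell$ and let the assignments to each block range over $\{0,1\}^\ell$. Then $M_\pi$ is a Kronecker power of the invertible matrix $\begin{pmatrix}0&1\\1&2\end{pmatrix}$. Theorem 5.1 gives $m\ge N$. ■

## 6 Learning from a Test

In this section $r$ and $N$ are arbitrary. Put $\Lambda=(n(N+3r+1))^{3r}$.

**Theorem 6.1** *Suppose we are given a division-free circuit for an $(r,N)$-test $Q$ for $f$, and $s$ bounds both the size of the circuit and the degree of $Q$. Suppose that $|K|\ge12sD\Lambda$, and that the characteristic of $K$ is zero or exceeds the degree of $Q$ in each single variable. Then $f$ can be interpolated, with nonadaptive queries, in time polynomial in $s$, $\Lambda$ and $(d+1)^r$.*

We fix a set $\Gamma\subseteq K$ with $12sD\Lambda$ elements.

### 6.1 Patterns

Let $c^1,\dots,c^{N+3r}\in K^n$ be *reference points*. For a word $\sigma\in\{0,1,\dots,N+3r\}^n$, define
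$$x^\sigma_i=\begin{cases}x_i&\text{if }\sigma_i=0,\\ c^{\sigma_i}_i&\text{otherwise,}\end{cases}\qquad f_\sigma(x)=f(x^\sigma).$$
Thus $f=f_{0^n}$. A *change* of $\sigma$ is an index $i$ with $\sigma_i\ne\sigma_{i+1}$.

A *pattern* is such a word with at most $3r-3$ changes. It is determined by the last position and the symbol of each of its runs, so there are at most $\Lambda$ patterns. A pattern is *basic* if it has fewer than $r$ zeros. We say that $\tau$ *precedes* $\sigma$ if it has fewer zeros, or the same number of zeros and fewer changes.

**Lemma 6.1** *For each nonbasic pattern $\sigma$ one can find an $r$-partition $\pi(\sigma)$ with the following property. Overwrite one or more blocks of $\sigma$, each with a single repeated nonzero symbol. The result is a pattern that precedes $\sigma$.*

**Proof** Overwriting creates no zeros, and it can create changes only between blocks.

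*Case 1: $\sigma$ has at least $2r-1$ changes.* Cut at the changes numbered $2,4,\dots,2r-2$. The $b$th block then has change number $2b-1$ in its interior. Overwriting the block removes that change. No new change appears, because every cut was already a change. So the number of changes decreases.

*Case 2: $\sigma$ has at most $2r-2$ changes.* Since $\sigma$ has at least $r$ zeros, we can cut so that each block contains a zero. Overwriting decreases the number of zeros and leaves at most $(2r-2)+(r-1)=3r-3$ changes. ■

A pattern uses at most $3r-2$ symbols. For a nonbasic $\sigma$, let $j_2,\dots,j_N$ be the first $N-1$ nonzero symbols that it does not use. Define
$$y_\sigma(x)=(x^\sigma,c^{j_2},\dots,c^{j_N}),\qquad T_\sigma(x)=T_{\pi(\sigma)}(y_\sigma(x)).$$

**Lemma 6.2** *The corner of $T_\sigma$ is $f_\sigma$, and every other entry is $f_\tau$ for a pattern $\tau$ that precedes $\sigma$. If the coordinates of $x$ and of the reference points are independent and uniform in a finite set, then so are the $nN$ coordinates of $y_\sigma(x)$.*

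**Proof** The entry in cell $t$ is obtained by overwriting each block $B_b$ having $t_b\ne1$ with the symbol $j_{t_b}$. So Lemma 6.1 applies. The second statement holds because $x^\sigma$ uses no coordinate of $c^{j_2},\dots,c^{j_N}$. ■

### 6.2 Local Rules

A *local rule* for $\pi$ is a polynomial $P$ in the entries of a grid such that, as polynomials in $y$,
$$P(T_\pi(y))=0\qquad\text{and}\qquad(\partial P)(T_\pi(y))\ne0.$$
Here $\partial$ is the derivative with respect to the corner entry.

**Lemma 6.3** *Given $\pi$, we can construct a circuit of size $O(s^3)$ for a local rule of degree at most $s$, except with probability $2sD/|\Gamma|$. This takes $N^r$ nonadaptive queries and time polynomial in $s$, $n$ and $N^r$.*

**Proof** List the entries of $T_\pi(y)$ as $T_1,\dots,T_{N^r}$. With new indeterminates $z_i$, let
$$Q_i=Q(z_1,\dots,z_i,T_{i+1},\dots,T_{N^r}).$$
Then $Q_0=0$ and $Q_{N^r}\ne0$. Let $j$ be least with $Q_j\ne0$, and expand
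$$Q(z_1,\dots,z_{j-1},T_j+u,T_{j+1},\dots,T_{N^r})=\sum_iG_i(z,y)\,u^i.$$
The left side is nonzero, and $G_0=Q_{j-1}=0$. Let $\mu\ge1$ be least with $G_\mu\ne0$. Since $\mu$ is at most the degree of $Q$ in its $j$th variable, $\mu$ is nonzero in $K$.

Choose random values $\zeta$ for $z$ and $\eta$ for $y$, with coordinates in $\Gamma$, and query the grid $T_\pi(\eta)$. Both $Q_j$ and $G_\mu$ have degree at most $sD$. So, except with probability $2sD/|\Gamma|$, neither vanishes at $(\zeta,\eta)$. In that case we find $j$ as the first index with $Q_j(\zeta,\eta)\ne0$, and then $\mu$ as the first index with $G_\mu(\zeta,\eta)\ne0$.

Let $P$ be the coefficient of $u^{\mu-1}$ in
$$Q(\zeta_1,\dots,\zeta_{j-1},z_j+u,z_{j+1},\dots,z_{N^r}).$$
Fact 4.2 gives its circuit. On the grid, $P$ takes the value $G_{\mu-1}(\zeta,y)=0$. Its derivative in $z_j$ takes the value $\mu G_\mu(\zeta,y)\ne0$. Finally, use the symmetry of Section 4 to move cell $j$ to the corner. ■

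### 6.3 The Learning Algorithm

The algorithm builds one circuit, with a gate $g_\sigma$ for each pattern $\sigma$.

1. Use Lemma 6.3 to construct a local rule $P_\pi$ for every $r$-partition $\pi$.
2. Independently choose the reference points and a *base point* $c^0$ uniformly from $\Gamma^n$. Query $f_\sigma(c^0)$ for every pattern $\sigma$.
3. Process the patterns so that each comes after all those that precede it.

   *Case 1: $\sigma$ is basic.* The polynomial $f_\sigma$ has fewer than $r$ variables. Interpolate it from at most $(d+1)^r$ queries, and let $g_\sigma$ compute it.

   *Case 2: $\sigma$ is not basic.* Use the answers from step 2 to compute
   $$\delta_\sigma=(\partial P_{\pi(\sigma)})(T_\sigma(c^0)).$$
   Fail if $\delta_\sigma=0$. Let $\hat P(u)$ be $P_{\pi(\sigma)}$ applied to $T_\sigma$, with the corner replaced by $u$ and every other entry $f_\tau$ replaced by the existing gate $g_\tau$. Add gates for
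   $$u_0=f_\sigma(c^0),\qquad u_{i+1}=u_i-\delta_\sigma^{-1}\hat P(u_i)\quad(0\le i<D),$$
   and put $g_\sigma=u_D$.
4. Use Fact 4.2 to output the part of $g_{0^n}$ of degree at most $D$ in the variables $x_i-c^0_i$.

### 6.4 Analysis of the Algorithm

#### 6.4.1 Properties of the Algorithm

**Claim 1** *With probability at least $3/4$, step 1 succeeds and every $\delta_\sigma$ is nonzero.*

**Proof** There are at most $n^r\le\Lambda$ partitions, so step 1 fails with probability at most $2sD\Lambda/|\Gamma|$. Suppose it succeeds. Then $\delta_\sigma$ is the value at $y_\sigma(c^0)$ of a nonzero polynomial of degree at most $sD$. This point is uniformly distributed by Lemma 6.2. So some $\delta_\sigma$ vanishes with probability at most $sD\Lambda/|\Gamma|$. The two bounds add up to $1/4$. ■

Let $I$ be the ideal generated by $x_1-c^0_1,\dots,x_n-c^0_n$.

**Claim 2** *In the event of Claim 1, $g_\sigma\equiv f_\sigma\pmod{I^{D+1}}$ for every pattern $\sigma$.*

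**Proof** We use induction in the order of step 3. Basic patterns are computed exactly.

Let $\sigma$ be nonbasic. Define $P(u)$ like $\hat P(u)$, but with the true entries $f_\tau$. Then $P(f_\sigma)=0$. By Lemma 6.2 and induction, $\hat P(u)\equiv P(u)\pmod{I^{D+1}}$.

We show that $u_i\equiv f_\sigma\pmod{I^{i+1}}$ for all $i\le D$. This holds for $i=0$. Suppose it holds for some $i<D$. By Taylor expansion,
$$P(u_i)=P(u_i)-P(f_\sigma)=(u_i-f_\sigma)R$$
for a polynomial $R\equiv\delta_\sigma\pmod I$. Hence
$$u_{i+1}-f_\sigma\equiv(u_i-f_\sigma)(1-\delta_\sigma^{-1}R)\pmod{I^{D+1}}.$$
The right side lies in $I^{i+2}$, and $i+2\le D+1$. ■

#### 6.4.2 Correctness and Complexity

**Proof of Theorem 6.1** The polynomial $f=f_{0^n}$ has degree at most $D$. By Claims 1 and 2, step 4 outputs exactly $f$ with probability at least $3/4$.

The algorithm makes at most $n^rN^r+\Lambda+\Lambda(d+1)^r$ queries, none of which depends on an earlier answer. A basic pattern adds a number of gates polynomial in $(d+1)^r$. A nonbasic pattern adds $O(Ds^3)$ gates, since the gates $g_\tau$ are reused. Step 4 multiplies the size by $O(D^2)$, once. The only divisions are by the field elements $\delta_\sigma$ and those needed for interpolation, so the circuit is division-free. ■

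**Theorem 6.2** *There is $c(k)=2^{O(k^2\log(k+1))}$ such that, over every field with at least $(mnd)^{c(k)}$ elements, $k$-interval programs of size at most $m$ can be interpolated in time $(mnd)^{c(k)}$ with nonadaptive substitution queries.*

**Proof** Apply Theorem 6.1 to the test of Theorem 5.1, with $r=r(k)$ and $N=m+1$. The determinant of order $N^{r/2}$ has an explicit division-free circuit of size $N^{O(r)}$ [B84]. It has degree one in each variable, so the condition on the characteristic always holds. Since $m\ge2$, all the bounds are $(mnd)^{O(r\log r)}$. ■

## 7 Applications

### 7.1 Word Polynomials

A function $F:[a]^n\to K$ on words has the *word polynomial*
$$\sum_{v\in[a]^n}F(v)\,x_{1,v_1}\cdots x_{n,v_n}.$$
A circuit for this polynomial computes each $F(v)$ by a $0/1$ substitution.

If $F$ lists the coefficients of a homogeneous noncommutative polynomial, then a substitution query is one query to the usual matrix black box. Replace letter $b$ by the matrix of order $n+1$ with superdiagonal $x_{1,b},\dots,x_{n,b}$, and read the upper right entry [FS13].

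A *$k$-interval word program* is defined as in Definition 2, except that an edge reading position $i$ is labeled by a linear form in $x_{i,1},\dots,x_{i,a}$.

**Lemma 7.1** *A $k$-interval word program of size $m$ gives a $(k+1)$-interval program of size $O(m^2a^2)$ and individual degree one, in the variables $x_{i,b}$ ordered lexicographically.*

**Proof** Merge parallel edges. Replace an edge labeled $\sum_b\alpha_bx_{i,b}$ by $a$ paths, each reading $x_{i,1},\dots,x_{i,a}$ in order. On path $b$, the edge reading $x_{i,b}$ has label $\alpha_bx_{i,b}$ and the other edges have label $1$. A partly read position adds at most one interval. ■

### 7.2 Grammars, Circuits and Multitape Automata

The *Strahler number* of a leaf is $0$. A binary node whose children have numbers $i$ and $j$ has number $\max(i,j)$ if $i\ne j$, and $i+1$ otherwise. Grammars whose parse trees have bounded Strahler number are the classical nonexpansive grammars, which generate the languages of finite index (see [ELS14]).

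A *span grammar* has a finite set of *items*, each with a nonempty *span* contained in $[n]$. The start item has span $[n]$. A rule $A\to BC$ has a weight in $K$, and the spans of $B$ and $C$ partition the span of $A$. An item with span $\{i\}$ is a leaf and carries a linear form in $x_{i,1},\dots,x_{i,a}$. The weight of a parse tree is the product of its rule weights and leaf forms.

**Lemma 7.2** *Suppose a span grammar has $m$ items and each span is a union of at most $\varphi$ intervals. The total weight of its parse trees of Strahler number at most $k$ is computed by a $(\varphi(k+1)+1)$-interval word program of size at most $(m(k+1)+1)^{k+1}+1$.*

**Proof** Apart from the source, a node is a stack of at most $k+1$ pairs $(A,j)$, where $0\le j\le k$ and the items have disjoint spans. The node carries the complement of the union of these spans. This set is a union of at most $\varphi(k+1)+1$ intervals.

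For each $j\le k$, the source has an edge labeled $1$ to the stack holding only the start item with number $j$. The sink is the empty stack.

If the top pair is a leaf with number $0$, an edge pops it and reads its position, with its linear form as label. If the top pair is $(A,j)$ with $A$ not a leaf, choose a rule $A\to BC$ and numbers for $B$ and $C$ that combine to $j$. An edge labeled by the weight of the rule replaces the top pair by the two children, provided the stack stays within its height bound. The child with the smaller number goes on top, and $B$ goes on top in a tie.

The child on top has number at most $j-1$. By induction, processing a tree of number $j$ therefore uses at most $j+1$ stack cells. So each parse tree of Strahler number at most $k$ gives exactly one path, of the same weight. Conversely, the numbers along a complete path are consistent with the definition, so they are the Strahler numbers of the tree that the path builds. The graph is acyclic, since every edge out of a stack either reads a position or makes the stack higher. ■

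In a noncommutative circuit with product gates of fan-in two, call a product gate *non-skew* if both inputs have degree at least two. The *non-skew depth* is the largest number of such gates on a path (compare [LMS16]).

**Theorem 7.1** *Fix $k$. Over a field whose size is at least a suitable polynomial in $m,n,a$, the word polynomial at length $n$ can be interpolated in time polynomial in $m,n,a$ for each of the following targets.*

1. *A weighted context-free grammar in Chomsky normal form with $m$ nonterminals, whose parse trees have Strahler number at most $k$.*
2. *A homogeneous noncommutative circuit of size $m$, degree $n$ and non-skew depth at most $k$.*
3. *A weighted $k$-tape automaton with $m$ states, each of whose transitions reads one letter from one tape. The tape lengths are given and sum to $n$, and the word is the concatenation of the tapes.*

**Proof** By Lemma 7.1 and Theorem 6.2, it suffices to give a word program of polynomial size with $O(k)$ intervals.

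For (1), take as items the pairs of a nonterminal and an interval. Apply Lemma 7.2 with $\varphi=1$.

For (2), write each gate $A$ of positive degree as a linear combination of letters and of product gates $B\cdot C$ whose inputs have positive degree. Use the coefficients as weights of rules $A\to b$ and $A\to BC$. In a parse tree, the Strahler number rises to a value of at least two only at a node whose children both have degree at least two. So a tree of number $j$ has a path through $j-1$ non-skew gates. Thus $j\le k+1$, and (1) applies.

For (3), take as nodes the tuples of a state and $k$ head positions. The positions read form one interval on each tape. Constant edges from the source and to the sink carry the initial and final weights. ■

With $\varphi>1$, Lemma 7.2 also covers grammars with discontinuous constituents, as long as both $\varphi$ and the Strahler number are bounded.

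### 7.3 Unrestricted Grammars

For arbitrary grammars we have no test. Theorem 6.1 shows that a modest one would suffice. The following conditional statement is a learning analogue of the hardness amplification in [CILM18]. We do not know whether its hypothesis holds.

**Theorem 7.2** *Let $K$ have characteristic zero, and fix $r\ge2$ and $\varepsilon>0$. Suppose that in time $N^{O(1)}$ one can construct a division-free circuit for a nonzero polynomial of degree $N^{O(1)}$ with the following property. It vanishes on the coefficient vector of every homogeneous noncommutative polynomial of degree $r$ in $N$ variables that has a circuit of size at most $N^{3+\varepsilon}$. Then the word polynomials of all weighted context-free grammars in Chomsky normal form can be interpolated in polynomial time.*

**Proof** Expand the linear forms as in Lemma 7.1. The word polynomial is then computed by a grammar with $(mna)^{O(1)}$ items and rules, whose spans are intervals of the $an$ scalar variables. Its leaves are univariate polynomials.

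Fix a partition and values for $y$, and take noncommuting variables $z_1,\dots,z_N$. Replace a leaf $\ell(x_i)$ by a matrix of order $N$. If $i$ is not last in its block, use the diagonal matrix with entries $\ell(y^t_i)$. If $i$ is last in its block, let every entry in row $t$ be $\ell(y^t_i)z_t$.

Evaluate the grammar on these matrices, multiplying from left to right. The sum of the first column of the result is
$$\sum_{t\in[N]^r}T_\pi(y)_t\;z_{t_1}\cdots z_{t_r}.$$
This polynomial therefore has a noncommutative circuit of size $(mna)^{O(1)}N^3$. For a suitable $N=(mna)^{O(1/\varepsilon)}$, this size is at most $N^{3+\varepsilon}$. Since $K$ is infinite, the assumed polynomial is an $(r,N)$-test. Apply Theorem 6.1. ■

## 8 Interpolation over $\mathbb Z_q$

Over $\mathbb Z_q$ the numbers $\delta_\sigma$ need not be units. We avoid them by using linear dependencies directly, as in [BTW98]. Let $\theta(q)=\sum_{p\mid q}1/p$, where the sum is over distinct primes.

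**Theorem 8.1** *For every $k$ there is a constant $c$ with the following property. Let $f$ be computed by a $k$-interval program of size at most $m$ over $\mathbb Z_q$, where $\theta(q)\le(mnd)^{-c}$. From $(mnd)^c$ nonadaptive substitution queries one can build a randomized procedure that makes no further queries. With probability at least $3/4$ over the construction, for every $x\in\mathbb Z_q^n$ the procedure returns $f(x)$ with probability at least $3/4$. Construction and evaluation take time $(mnd)^c(\log q)^{O(1)}$ and do not use the factorization of $q$.*

**Proof** Let $r=r(k)$, $N=m+1$ and $L=N^{r/2}$. Take $c$ large enough that every prime factor of $q$ exceeds $D+1$. Call a matrix over $\mathbb Z_q$ *good* if its first row is a linear combination of the other rows and its first column is a linear combination of the other columns.

In a good matrix $M$, the other entries determine $M_{11}$. Indeed, take any solution $\lambda$ of
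$$M_{1j}=\sum_{i>1}\lambda_iM_{ij}\qquad(j>1).$$
If the first column is the combination of the others with coefficients $\nu_j$, then
$$M_{11}=\sum_{j>1}\nu_jM_{1j}=\sum_{i,j>1}\lambda_i\nu_jM_{ij}=\sum_{i>1}\lambda_iM_{i1}.\tag{1}$$
A solution $\lambda$ can be found in polynomial time by integer linear algebra [KB79].

Next we show that $M_\pi(y)$ is usually good. Lift the labels of the program to integer polynomials of the same degrees. By Theorem 5.1 over $\mathbb Q$, the lifted matrix is singular. By Cramer's rule it has a nonzero left kernel vector over $\mathbb Z[y]$, with entries of degree at most $LD$.

Fix a prime $p\mid q$, and divide this vector by the largest power of $p$ that divides all its coefficients. Some entry is now nonzero modulo $p$. By the symmetry of Section 4, we may assume it is the entry for the row of the corner. At a uniformly random $y$, this entry vanishes modulo $p$ with probability at most $LD/p$. When it does not vanish, it is a unit modulo every power of $p$, so the first row is a combination of the others modulo that power.

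The same argument applies to columns. By the Chinese remainder theorem, $M_\pi(y)$ is good except with probability $2LD\,\theta(q)$.

The learner chooses the reference points uniformly from $\mathbb Z_q^n$. It interpolates $f_\sigma$ for every basic pattern, using the values $0,\dots,d$ for each free variable, and stores the results.

On input $x$, we can try to compute all the values $f_\sigma(x)$ in order of precedence, applying (1) to the grid $T_\sigma(x)$. By Lemma 6.2, for uniformly random $x$ and reference points this fails to give $f(x)$ with probability at most
$$\eta=2\Lambda LD\,\theta(q).$$
By Markov's inequality, with probability at least $3/4$ the reference points make it fail on at most a $4\eta$ fraction of the inputs.

To handle an arbitrary $x$, use a random line [BF90]. Choose $v$ uniformly from $\mathbb Z_q^n$ and evaluate at $x+tv$ for $t=1,\dots,D+1$. Each of these points is uniformly distributed, since $t$ is a unit. The differences of the $t$'s are also units, so Lagrange interpolation recovers the value at $t=0$. The error probability is at most $4\eta(D+1)$, which is at most $1/4$ for large enough $c$. ■

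The interpolation theorem of [BTW98] concerns sparse polynomials, and its time bound is polynomial in the modulus itself. Theorem 8.1 covers a larger class in time polynomial in $\log q$. In return, it needs larger prime factors and gives a randomized hypothesis.

## 9 Concluding Remarks

A binary tree with $n$ leaves has Strahler number at most $\log_2n$. So Lemma 7.2 turns every weighted context-free grammar into a word program of quasi-polynomial size with $O(\log n)$ intervals. Our bound is trivial in that range. The full-rank polynomial of Raz and Yehudayoff [RY08] suggests that a different kind of test would be needed there.

We leave open whether the hypothesis can itself be an interval program, and whether the numbering of the variables can be learned when it is not given. It would also be interesting to find other classes with tests of constant dimension, since Theorem 6.1 requires no closure property of the class.

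## References

[A87] D. Angluin. Learning Regular Sets from Queries and Counterexamples. *Information and Computation*, 75, 1987.

[AR16] V. Arvind and S. Raja. Some Lower Bound Results for Set-Multilinear Arithmetic Computations. *Chicago Journal of Theoretical Computer Science*, 2016.

[B84] S. Berkowitz. On Computing the Determinant in Small Parallel Time Using a Small Number of Processors. *Information Processing Letters*, 18, 1984.

[BBBKV00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning Functions Represented as Multiplicity Automata. *Journal of the ACM*, 47, 2000.

[BF90] D. Beaver and J. Feigenbaum. Hiding Instances in Multioracle Queries. In *STACS*, 1990.

[BTW98] N. Bshouty, C. Tamon, and D. Wilson. Learning Matrix Functions over Rings. *Algorithmica*, 22, 1998.

[BV96] F. Bergadano and S. Varricchio. Learning Behaviors of Automata from Multiplicity and Equivalence Queries. *SIAM Journal on Computing*, 25, 1996.

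[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning Algorithms from Natural Proofs. In *CCC*, 2016.

[CILM18] M. Carmosino, R. Impagliazzo, S. Lovett, and I. Mihajlin. Hardness Amplification for Non-Commutative Arithmetic Circuits. In *CCC*, 2018.

[CV20] D. Chistikov and M. Vyalyi. Re-pairing Brackets. In *LICS*, 2020.

[ELS14] J. Esparza, M. Luttenberger, and M. Schlund. A Brief History of Strahler Numbers. In *LATA*, 2014.

[FLSY26] T. Fabris, N. Limaye, S. Srinivasan, and A. Yehudayoff. Multilinear Algebraic Branching Programs and the Min-Partition Rank Method. Preprint, 2026.

[FS13] M. Forbes and A. Shpilka. Quasipolynomial-Time Identity Testing of Non-Commutative and Read-Once Oblivious Algebraic Branching Programs. In *FOCS*, 2013.

[GKS20] A. Garg, N. Kayal, and C. Saha. Learning Sums of Powers of Low-Degree Polynomials in the Non-Degenerate Case. In *FOCS*, 2020.

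[GKSS19] Z. Guo, M. Kumar, R. Saptharishi, and N. Solomon. Derandomization from Algebraic Hardness: Treading the Borders. In *FOCS*, 2019.

[KB79] R. Kannan and A. Bachem. Polynomial Algorithms for Computing the Smith and Hermite Normal Forms of an Integer Matrix. *SIAM Journal on Computing*, 8, 1979.

[KI04] V. Kabanets and R. Impagliazzo. Derandomizing Polynomial Identity Tests Means Proving Circuit Lower Bounds. *Computational Complexity*, 13, 2004.

[KS06] A. Klivans and A. Shpilka. Learning Restricted Models of Arithmetic Circuits. *Theory of Computing*, 2, 2006.

[KS19] N. Kayal and C. Saha. Reconstruction of Non-Degenerate Homogeneous Depth Three Circuits. In *STOC*, 2019.

[LMS16] N. Limaye, G. Malod, and S. Srinivasan. Lower Bounds for Non-Commutative Skew Circuits. *Theory of Computing*, 12, 2016.

[MW15] I. Marušić and J. Worrell. Complexity of Equivalence and Learning for Multiplicity Tree Automata. *Journal of Machine Learning Research*, 16, 2015.

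[N91] N. Nisan. Lower Bounds for Non-Commutative Computation. In *STOC*, 1991.

[R09] R. Raz. Multi-Linear Formulas for Permanent and Determinant Are of Super-Polynomial Size. *Journal of the ACM*, 56, 2009.

[RR19] C. Ramya and B. V. R. Rao. Lower Bounds for Multilinear Order-Restricted ABPs. In *MFCS*, 2019.

[RY08] R. Raz and A. Yehudayoff. Balancing Syntactically Multilinear Arithmetic Circuits. *Computational Complexity*, 17, 2008.

[S80] J. T. Schwartz. Fast Probabilistic Algorithms for Verification of Polynomial Identities. *Journal of the ACM*, 27, 1980.

[St73] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.
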